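# The Price of Unidentifiable Parameters for Controlled Hidden Markov Chains with Forgetting and Unknown Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study adaptive control of a finite Markov chain whose state is hidden and whose mean losses, and possibly transitions, depend polynomially on an unknown parameter. We assume finitely many outputs, nonzero probabilities bounded away from zero, weak regularity, and a support condition under which the filter forgets its initial value. No observability condition is imposed. Let $m$ be the largest dimension of a set of parameters that generate the same observations. We construct a strategy whose excess average loss at horizon $T$ is $O(T^{-1/2})$ if $m=0$ and $O(T^{-1/2}(\ln T)^{m/2}(\ln\ln T)^{1/2})$ otherwise. For every $m\ge1$ we give a chain with known positive transitions, unknown mean losses and countably many controls on which the order $T^{-1/2}(\ln T)^{m/2}$ is unavoidable. With seven controls the lower bound is $T^{-1/2}(\ln T)^{(m-1)/2}$. Thus each unidentifiable dimension costs a factor $\sqrt{\ln T}$ in the worst case.

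## I. INTRODUCTION

Dynamic programming for a controlled Markov chain needs the losses, the transition matrices and the current state. In congestion control the user knows neither the mean losses nor the state of the router, and must infer both from the flow of rejected packets.

Nazin and Miller [1] start from this example. Following [2], they treat the unknown losses, taking the transitions as known and the state as observed. For a weakly regular chain with $K$ states, $N$ controls and losses bounded by $\sigma$, they give an asymptotic excess bound of order $\sigma(N\ln(KN)/T)^{1/3}$. For observed states the order $T^{-1/2}$ is attainable, up to a fixed power of $\ln T$, even with unknown transitions [3].

Less is known when the state is hidden. The bound of [4] compares with memoryless strategies only. Against the optimal strategy, the order $T^{-1/3}$ was obtained in [5], [6] and the order $T^{-1/2}$ in [7], [8], up to logarithmic factors. These results use rank conditions that allow the model to be recovered from the outputs. Control based on a finite window of observations is studied in [9], [10].

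The question of this paper is how much is lost when the model cannot be recovered. Identifiability was assumed by Mandl [11], and for observed states Kumar and Becker [12] showed that asymptotic optimality does not need it. For hidden states we find that it changes the minimax rate.

The main result is as follows. Suppose that the chain is weakly regular, that its nonzero probabilities are bounded away from zero, and that its filter forgets (assumptions A1–A4 below). Let $m$ be the number of parameter dimensions that observations can fail to determine. Then the excess loss is at most $T^{-1/2}(\ln T)^{m/2}$, up to a constant depending on the model family and a factor $\sqrt{\ln\ln T}$. There is no logarithmic factor if $m=0$.

The exponent $m/2$ cannot be lowered when countably many controls are allowed. For finite control sets it cannot be lowered by more than $1/2$. Both lower bounds hold with known transitions and unknown mean losses. So hiding the state in the model of [1] can force a power of $\ln T$ that grows linearly with $K$. To our knowledge neither the upper nor the lower bounds were known.

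Section II states the problem, Section III the results, and Section IV the strategy. The proofs are collected in the Appendix.

## II. STATEMENT OF PROBLEM

### A. Preliminary assumptions

Consider a discrete time system in which

- the state $z_t\in\{1,\dots,K\}$ is not observed;
- the control $u_t$ belongs to a finite or countable set $U$;
- after applying $u_t$, the controller observes an output $y_t$ from a finite set $Y$ and pays $\xi_t=\xi(u_t,y_t)\in[0,\sigma]$, where the function $\xi$ is known;
- given the whole prehistory,
$$\mathbb P\{y_t=y,\ z_{t+1}=j\mid z_t=i,\ u_t=u\}=P_{u,y}(\theta)_{ij},$$
where $\theta\in\Theta$ is unknown.

We make the following assumptions.

**A1.** $\Theta$ is a nonempty compact semialgebraic subset of a convex polytope $\bar\Theta\subset\mathbb R^D$ with nonempty interior. The entries of $P_{u,y}(\theta)$ are known polynomials of uniformly bounded degree, and $\sum_yP_{u,y}(\theta)$ is stochastic on $\bar\Theta$.

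**A2.** There is $\kappa>0$ such that each entry either vanishes on $\bar\Theta$ or is at least $\kappa$ on $\bar\Theta$.

The *basic example* has known transition probabilities $\pi^u_{ij}$, outputs $y_t=\xi_t\in\{0,\sigma\}$ and unknown mean losses $a_{iu}=a_{iu}(\theta)$:
$$(P_{u,\sigma})_{ij}=\frac{a_{iu}}{\sigma}\,\pi^u_{ij},\qquad (P_{u,0})_{ij}=\Big(1-\frac{a_{iu}}{\sigma}\Big)\pi^u_{ij}.\tag{1}$$

### B. Control strategies

A strategy chooses $u_t$, possibly at random, from the earlier controls and outputs. Put $\Phi_T=T^{-1}\sum_{t=1}^T\xi_t$ and
$$A_{\min}(\theta)=\lim_{T\to\infty}\ \inf\ \mathbb E_\theta\Phi_T ,$$
where the infimum is over all strategies, which here may depend on $\theta$. By Proposition 1 below, the limit exists and does not depend on the initial state. The minimax excess loss is
$$\mathcal R_T=\inf_{\text{strategies}}\ \sup_{\theta\in\Theta,\ z_1}\big(\mathbb E_\theta\Phi_T-A_{\min}(\theta)\big).$$

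### C. Weak regularity, forgetting and the defect

A *word* $w$ is a finite sequence of pairs $(u,y)$, and $P_w$ is the corresponding product of matrices. The word is *feasible* if $P_w\ne0$. By A2, supports of products do not depend on $\theta$.

**A3.** The chain is weakly regular: for some finite $U_0\subset U$, a power of the matrix $\Pi(\theta)=|U_0|^{-1}\sum_{u\in U_0}\sum_yP_{u,y}(\theta)$ is positive.

**A4.** For some $r$ and every feasible word $w$ of length $r$, the support of $P_w$ is a rectangle $I\times J$.

Assumption A4 is a uniform version of Kaijser's condition [13]. It remains true when $r$ is increased. We may therefore assume that all entries of $\Pi(\theta)^r$ are at least some $\kappa_0>0$ on $\bar\Theta$. The same then holds for the stationary row vector $p(\theta)$ of $\Pi(\theta)$. A *random control* will mean a uniform draw from $U_0$.

*Remark 1:* Assumptions A2–A4 hold if all entries of all $P_{u,y}$ are bounded away from zero. Assumption A4 also holds if the output includes the new state, as in [1]. It holds too if the output includes one component of the new state while the other component moves independently with positive transition probabilities. This last case describes a user facing a hidden router. □

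Let $Q_\theta(w)=p(\theta)P_w(\theta)\mathbf 1$. This is the probability of the outputs of $w$ when its controls are applied after a long run of random controls. Write $\theta\sim\theta'$ if $Q_\theta(w)=Q_{\theta'}(w)$ for all words $w$. The equivalence classes in $\Theta$ are semialgebraic (Appendix B). The *defect* of the family is
$$m=\max_{\theta\in\Theta}\ \dim\{\theta'\in\Theta:\theta'\sim\theta\}.$$
Thus $m=0$ means that the parameter is identifiable up to finitely many choices, such as a relabelling of the states.

## III. MAIN RESULTS

**Theorem 1:** Let A1–A4 hold and let $m$ be the defect. The strategy of Section IV does not need to know the horizon. For all $T\ge3$, all $\theta\in\Theta$ and all initial states, it satisfies
$$\mathbb E_\theta\Phi_T-A_{\min}(\theta)\le\begin{cases}C\sigma\,T^{-1/2},&m=0,\\[2pt] C\sigma\,T^{-1/2}(\ln T)^{m/2}(\ln\ln T)^{1/2},&m\ge1,\end{cases}$$
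where $C$ depends only on the family. □

**Theorem 2:** For every $m\ge1$ there is a family of the form (1) with the following properties.

- It has $K=16m+12$ states and countably many controls.
- All transition probabilities are known and are at least $1/(2K)$.
- The mean losses lie in $[\sigma/4,3\sigma/4]$ and are affine in $m+1$ parameters.
- The defect is $m$.

For this family, some $c>0$ and all large $T$,
$$\mathcal R_T\ge c\sigma\,T^{-1/2}(\ln T)^{m/2}.$$
Its restriction to a certain set of seven controls also has defect $m$, and satisfies $\mathcal R_T\ge c\sigma\,T^{-1/2}(\ln T)^{(m-1)/2}$ for all large $T$. □

The family in Theorem 2 is fixed and does not change with $T$.

**Corollary 1:** In model (1), let there be $N<\infty$ controls and known positive transition probabilities. Let the whole matrix of mean losses be unknown in $[\sigma/4,3\sigma/4]^{K\times N}$. Then $\mathcal R_T=O(T^{-1/2}(\ln T)^{KN/2})$. For $N=7$ and each $K=28,44,60,\dots$, there are such transitions with $\mathcal R_T=\Omega(T^{-1/2}(\ln T)^{(K-28)/32})$. □

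## IV. DEFINITION OF THE RANDOMIZED STRATEGY

The strategy first places the parameter near one equivalence class, where the model is almost linear in $O((\ln T)^m)$ features. It then uses phased elimination with an optimal design, a method from linear bandits [14, Ch. 21–22], [15].

From now on $\sigma=1$, and $C,c$ denote positive constants depending only on the family. We describe one run of length $T$, where $T$ exceeds such a constant. Shorter runs are played arbitrarily.

Let $n=\lceil C_0\ln T\rceil$ with $C_0$ large. The *window* $v_t$ is the word formed by the $n$ steps before step $t$. For a feasible window $v$ put
$$q_\theta(y|v,u)=Q_\theta(v(u,y))/Q_\theta(v),$$
and let $v^+$ be the window that follows $v$ after $(u,y)$.

**Proposition 1:** Let $\theta\in\Theta$.

(a) For any strategy, any initial law and $t>n$, the conditional law of $y_t$ given the observed past and $u_t$ is within $T^{-3}$ of $q_\theta(\cdot|v_t,u_t)$ in $\ell_1$. The two laws have the same support, and their nonzero values are at least $\kappa^{r+1}/K$.

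(b) $A_{\min}(\theta)$ exists and does not depend on the initial law. There are a rule $u_\theta(v)$ and a function $0\le h_\theta(v)\le C$ such that, for $u=u_\theta(v)$,
$$\sum_yq_\theta(y|v,u)\big[\xi(u,y)+h_\theta(v^+)\big]\le h_\theta(v)+A_{\min}(\theta)+C/T.\tag{2}$$

**Proposition 2:** There are a finite set $W$ of words and $c_0\in(0,1/4]$, both independent of $T$, with the following property. Put $\delta=T^{-c_0}$ and $d=\lceil Cn^m\rceil$. Let $\Theta_0\subset\Theta$ be a nonempty set on which each $Q_\theta(w)$, $w\in W$, varies by at most $2T^{-1/7}$. Then there are $\phi:\Theta_0\to\mathbb R^d$ and $x_w\in\mathbb R^d$ such that
$$\Big|\frac{Q_\theta(w)}{Q_{\theta'}(w)}-1\Big|\le\delta,\qquad |Q_\theta(w)-\langle\phi(\theta),x_w\rangle|\le T^{-3}Q_\theta(w)\tag{3}$$
for all $\theta,\theta'\in\Theta_0$ and all feasible $w$ of length at most $n+1$.

Stage $k=0,1,\dots$ uses a candidate set $\Theta_k\subset\Theta_0$ and the numbers
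$$\Delta_k=3\delta\,2^{-k},\qquad H_k=4^k\lceil1/\delta\rceil ,$$
so that $9\delta\le H_k\Delta_k^2\le18\delta$.

An *experiment* of stage $k$ is a deterministic strategy of length $n+H_k$ that is arbitrary during the first $n$ steps and then follows one rule $u_\theta$ with $\theta\in\Theta_k$. Its last $H_k$ steps are called *counted*. For a function $g(v,u)\in\mathbb R^Y$, an experiment $e$ and a parameter $\tau$, define
$$\|g\|^2_{e,\tau}=\frac1{H_k}\,\mathbb E\sum_{t=n+1}^{n+H_k}|g(v_t,u_t)|^2 .$$
Here $|\cdot|$ is the Euclidean norm, and the chain has parameter $\tau$ and initial law $p(\tau)$.

For a distribution $\mu$ on experiments, $\|g\|^2_{\mu,\tau}$ is the average of these squares. Let $\|g\|_k$ be the supremum of $\|g\|_{e,\tau}$ over all experiments of stage $k$ and all $\tau\in\Theta_k$. Put $\operatorname{dist}_k(\theta,\theta')=\|q_\theta-q_{\theta'}\|_k$. The strategy maintains
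$$\operatorname{dist}_k(\theta,\theta')\le\Delta_k\qquad\text{for all }\theta,\theta'\in\Theta_k.\tag{4}$$

**Proposition 3:** Fix $\eta\in(0,1)$ and let $T$ be large. Let $\Theta_k\subset\Theta_0$ be nonempty and satisfy (4), and let $\Delta_k\ge1/(2\sqrt T)$.

(a) There is a finitely supported distribution $\mu_k$ on experiments such that, for all $\theta,\theta',\tau\in\Theta_k$,
$$\operatorname{dist}_k(\theta,\theta')\le\sqrt{2d}\,\|q_\theta-q_{\theta'}\|_{\mu_k,\tau}+\eta\Delta_k.$$

(b) There is a net $\mathcal G_k\subset\Theta_k$ of radius $\eta\Delta_k/\sqrt d$ for $\operatorname{dist}_k$, with $\ln|\mathcal G_k|\le C_\eta\ln(2d)$.

The run proceeds as follows, and is stopped after $T$ steps.

1) For each $w\in W$, repeat $\lceil T^{1/3}\rceil$ times: apply $n$ random controls, then the controls of $w$. Let $\hat Q(w)$ be the frequency with which the outputs of $w$ appear. Put
$$\Theta_0=\{\theta\in\Theta:\ |Q_\theta(w)-\hat Q(w)|\le T^{-1/7}\text{ for all }w\in W\}.$$
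If this set is empty, continue arbitrarily.

2) For $k=0,1,\dots$:

 a) Play $J_k$ *blocks*. A block consists of $r$ random controls followed by an experiment drawn from $\mu_k$.

 b) Choose $\hat\theta_k\in\mathcal G_k$ minimizing $\sum_t\sum_y\big(q_\theta(y|v_t,u_t)-\mathbf 1_{\{y_t=y\}}\big)^2$, where $t$ runs over the counted steps of the stage.

 c) Put $\Theta_{k+1}=\{\theta\in\Theta_k:\operatorname{dist}_k(\theta,\hat\theta_k)\le\sqrt{\kappa_0}\,\Delta_k/4\}$.

The tuning parameters are a small constant $\eta$, fixed in Appendix D, and
$$\Delta_*=\sqrt{\frac{d\ln(2d)}T},\qquad\beta_k=(C_\eta+2)\ln(2d)+2\ln^+\frac{\Delta_k}{\Delta_*},\qquad J_k=\Big\lceil\frac{d\beta_k}{\eta^2H_k\Delta_k^2}\Big\rceil .$$
The complete strategy performs fresh runs of lengths $1,2,4,\dots$

## V. CONCLUSIONS

Under A1–A4, the largest power of $\ln T$ in the minimax excess loss, over all families of defect $m$, is exactly $m/2$. For identifiable families, hiding the state leaves the upper bound $O(T^{-1/2})$ intact.

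Two gaps remain. One is the factor $\sqrt{\ln\ln T}$. The other concerns finite control sets, where the worst exponent is only located in $[(m-1)/2,\,m/2]$. The constant in Theorem 1 is not explicit, and no computational efficiency is claimed. Chains that violate A2 or A4 are not covered.

## APPENDIX

### A. Proof of Proposition 1

(a) Let $w$ have length $r$, let $P_w$ have support $I\times J$, and let $b$ be a law with $bP_w\neq0$. Then $bP_w$ has support $J$, and its nonzero entries lie between $\kappa^rb(I)$ and $b(I)$. Hence the nonzero entries of the posterior lie in $[\kappa^r/|J|,\ \kappa^{-r}/|J|]$. This gives the claims on supports and nonzero values.

It also shows that two posteriors after the same $r$ steps are at bounded distance in Hilbert's projective metric. Each further group of $r$ steps restricts both to common coordinates and multiplies them by a matrix with entries in $[\kappa^r,1]$. Such a matrix contracts this metric by a fixed factor less than one [16].

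So for large $C_0$, any posterior after a window $v$ agrees componentwise, up to a factor $1\pm T^{-3}$, with $b_\theta(v)=p(\theta)P_v/Q_\theta(v)$. This proves (a).

(b) Let $V(b)$ be the optimal loss with discount factor $\gamma<1$ and initial law $b$. Put $S=\sup V-\inf V$. Since $V$ is concave,
$$b\ge\lambda b'\quad\Longrightarrow\quad V(b')\le V(b)+(1-\lambda)S.\tag{5}$$

Take any laws $b$ and $b^*$. From $b$, apply $r$ random controls and ignore the results. The new law $b_1$ satisfies $b_1\ge\kappa_0b^*$, and $V(b)\le r+V(b_1)$.

Now follow for $r$ steps a strategy that is $\epsilon$-optimal for $b^*$. The law of the resulting word under $b_1$ is at least $\kappa_0$ times its law under $b^*$. For each word possible under $b^*$, the posterior from $b^*$ is at least $\kappa^{2r}$ times the posterior from $b_1$. By (5),
$$V(b)\le2r+\epsilon+V(b^*)+\kappa_0(1-\kappa^{2r})S+(1-\kappa_0)S.$$
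Therefore $S\le B:=2r/(\kappa_0\kappa^{2r})$.

Put $h=V-\inf V$ and $g_\gamma=(1-\gamma)\inf V$. With $b^+$ the next posterior, the Bellman equation gives
$$\Big|\inf_u\mathbb E[\xi+h(b^+)]-h(b)-g_\gamma\Big|\le(1-\gamma)B.$$
By iteration, the optimal $t$-step loss is within $B+t(1-\gamma)B$ of $tg_\gamma$, for every $\gamma$ and every initial law. Hence $A_{\min}$ exists and $|A_{\min}-g_\gamma|\le(1-\gamma)B$.

Take $\gamma=1-1/T$ and $h_\theta(v)=h(b_\theta(v))$. Let $u_\theta(v)$ attain the infimum at $b_\theta(v)$ up to $1/T$. By (a) and (5), $h_\theta(v^+)\le h(b^+)+BT^{-3}$, and (2) follows. ∎

### B. Proof of Proposition 2

We use two facts from [17, Ch. 2]. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic function $\varrho(\epsilon)\ge0$ that tends to $0$ as $\epsilon\downarrow0$ satisfies $\varrho(\epsilon)<\epsilon^c$ for some $c>0$ and all small $\epsilon$.

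*Polynomials.* We have $p_i=D_i/Z$, where $D_i>0$ are the principal minors of $I-\Pi$ of order $K-1$ and $Z=\sum_iD_i$. For $|w|\le n+1$, the function $N_w(\theta)=Z(\theta)Q_\theta(w)$ is a polynomial of degree at most $Cn$. It is a sum of products of one $D_i$ and $|w|$ nonzero entries. Each factor is bounded below and has bounded derivatives on $\bar\Theta$. By Leibniz's rule,
$$|\partial^\alpha N_w|\le C_\alpha n^{|\alpha|}N_w\quad\text{on }\bar\Theta.\tag{6}$$

By Hilbert's basis theorem, the ideal generated by the polynomials $Z(\theta')N_w(\theta)-Z(\theta)N_w(\theta')$, over all words $w$, is generated by finitely many of them. Let $W$ be the corresponding set of words and $\Psi(\theta)=(Q_\theta(w))_{w\in W}$. Then $\theta\sim\theta'$ if and only if $\Psi(\theta)=\Psi(\theta')$. In particular the classes $[\theta]$ are compact and semialgebraic.

*Localization.* With all variables ranging over $\Theta$ and with Euclidean distance, put
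$$\varrho(\epsilon)=\sup_{\theta_0}\ \inf_{\theta_1}\ \sup\big\{\operatorname{dist}(\theta,[\theta_1]):\|\Psi(\theta)-\Psi(\theta_0)\|_\infty\le\epsilon\big\}.$$
This function is semialgebraic, and it tends to $0$. Indeed, given $\epsilon_j\to0$ and points $\theta_0^j$, pass to a subsequence with $\theta_0^j\to\theta_1$. By continuity, all limit points of admissible points $\theta^j$ lie in $[\theta_1]$.

Hence, for some $c_0\in(0,1/4]$, the set $\Theta_0$ lies within $T^{-2c_0}$ of a single class $F$. On $F$ each $Q_\theta(w)$ is constant. By (6), $|\nabla\ln Q_\theta(w)|\le Cn$ on the convex set $\bar\Theta$. This gives the first inequality in (3).

*Counting monomials on $F$.* Let $I$ be a set of $m+1$ coordinates. The projection of $F$ on $\mathbb R^I$ has empty interior. By quantifier elimination, it is described by the signs of boundedly many polynomials of bounded degree, uniformly over all classes.

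Let $G_I$ be the product of those among these polynomials that are not identically zero. Outside $\{G_I=0\}$ all the signs are locally constant, so $G_I$ vanishes on the projection. Thus $G_I$ is a nonzero polynomial in the variables $I$, of degree at most a constant $d_0$, and it vanishes on $F$.

Divide a polynomial of degree at most $Cn$ by all the $G_I$, using a graded monomial order. The remainder has no larger degree and takes the same values on $F$. A monomial with $m+1$ exponents at least $d_0$ is divisible by the leading monomial of some $G_I$, so it does not occur in the remainder. Hence all remainders lie in the span of a fixed set $\mathcal M$ of at most $Cn^m$ monomials. If $m=D$, this bound holds without any division.

*Features.* For $\theta\in\Theta_0$, let $\theta^\circ$ be a nearest point of $F$. Fix an integer $j\ge2/c_0$ and expand $N_w(\theta)$ at $\theta^\circ$ up to order $j-1$. By (6) the error is at most $Cn^jT^{-4}Q_\theta(w)$. Each $\partial^\alpha N_w$ agrees on $F$ with a combination of monomials from $\mathcal M$. So the second inequality in (3) holds with
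$$\phi(\theta)=\big(Z(\theta)^{-1}(\theta-\theta^\circ)^\alpha M(\theta^\circ)\big)_{|\alpha|<j,\ M\in\mathcal M}.\qquad∎$$

### C. Proof of Proposition 3

Write $g_t=g(v_t,u_t)$, and note that $H_k\le72\delta T\le T$. By (3),
$$|q_\theta-q_{\theta'}|\le3\delta\quad\text{pointwise, for }\theta,\theta'\in\Theta_0.\tag{7}$$

*Step 1: shifts and moments.* Let the chain have parameter $\tau\in\Theta_k$. Suppose that, given the past before step $t$, the strategy is deterministic and follows a rule $u_\theta$, $\theta\in\Theta_k$, from step $t+n$ on. This continuation is an experiment, and the conditional law of $z_t$ is at most $p(\tau)/\kappa_0$. Therefore
$$\mathbb E\Big[\sum_{s=t+n}^{t+n+H_k-1}|g_s|^2\ \Big|\ \text{past}\Big]\le\kappa_0^{-1}H_k\|g\|_k^2.\tag{8}$$

Now let $g=q_\theta-q_{\theta'}$ with $\theta,\theta'\in\Theta_k$. Let $X$ be the sum of $|g_t|^2$ over the counted steps of an experiment. By (4), (7) and (8), at every counted step the conditional mean of the remaining part of $X$ is at most $9n\delta^2+18\delta/\kappa_0\le C\delta$.

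We argue as in Khas'minskii's lemma [18]. Bound $X^j$ by $j!\sum_{t_1\le\dots\le t_j}|g_{t_1}|^2\cdots|g_{t_j}|^2$ and condition successively. For any initial law this gives
$$\mathbb EX^j\le j!\,(C\delta)^{j-1}\,\mathbb EX,\qquad\mathbb EX\le C\delta.\tag{9}$$

*Step 2: change of parameter.* Let $\mathbb P,\mathbb P'$ be the laws of the outputs of one experiment under $\tau,\tau'\in\Theta_k$, started from $p(\tau)$ and $p(\tau')$. By (3), the first $n$ steps contribute at most $\delta$ to $\mathrm{KL}(\mathbb P\|\mathbb P')$. By Proposition 1(a), each later step contributes at most $C\,\mathbb E|q_\tau-q_{\tau'}|^2+CT^{-6}$. By (4) the total is at most $C\delta$.

The Cauchy–Schwarz inequality and (9) now give
$$|\mathbb EX-\mathbb E'X|\le\Big(\sum(\sqrt{\mathbb P}-\sqrt{\mathbb P'})^2\Big)^{1/2}\big(2\mathbb EX^2+2\mathbb E'X^2\big)^{1/2}\le C\delta^{3/2}.$$
Dividing by $H_k$ and taking square roots,
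$$\big|\,\|g\|_{e,\tau}-\|g\|_{e,\tau'}\big|\le C\delta^{1/4}\Delta_k.\tag{10}$$
The same holds with a distribution $\mu$ in place of $e$.

*Step 3: linearization.* Fix $\bar\theta\in\Theta_k$ and define
$$f_\theta(y|v,u)=\frac{Q_\theta(v(u,y))-q_{\bar\theta}(y|v,u)\,Q_\theta(v)}{Q_{\bar\theta}(v)}=\big(q_\theta-q_{\bar\theta}\big)(y|v,u)\,\frac{Q_\theta(v)}{Q_{\bar\theta}(v)}.$$
Define $l_\theta$ by replacing each nonzero $Q_\theta(w)$ in the first fraction with $\langle\phi(\theta),x_w\rangle$. The bounded functions $l_\theta$, $\theta\in\Theta_k$, span a space $\mathcal L$ of dimension at most $d$. By (3) and (4),
$$|f_\theta-l_\theta|\le4T^{-3},\qquad\|q_\theta-q_{\bar\theta}-l_\theta\|_k\le\delta\Delta_k+4T^{-3}\le2\delta\Delta_k.\tag{11}$$

*Step 4: design.* The squares $\|\cdot\|^2_{e,\bar\theta}$ form a bounded family of quadratic forms $\Sigma_e$ on $\mathcal L$. Factor out their common null space. As in [15], let $\Sigma$ maximize the determinant over their closed convex hull. The first-order condition gives $\operatorname{tr}(\Sigma^{-1}\Sigma_e)\le d$, so $\Sigma_e\preceq d\Sigma$.

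Choose a finite mixture $\mu_k$ whose form is at least $\Sigma/2$. Then $\|l\|_{e,\bar\theta}\le\sqrt{2d}\,\|l\|_{\mu_k,\bar\theta}$ for all $l\in\mathcal L$ and all $e$. Together with (10) and (11), this yields
$$\operatorname{dist}_k(\theta,\theta')\le\sqrt{2d}\,\|q_\theta-q_{\theta'}\|_{\mu_k,\tau}+C\sqrt d\,\delta^{1/4}\Delta_k.\tag{12}$$
Since $d\,\delta^{1/4}\to0$, part (a) follows.

*Step 5: net.* In the finite-dimensional Hilbert space defined by $\|\cdot\|_{\mu_k,\bar\theta}$, project $f_\theta$ on $\mathcal L$. Let $c_i(\theta)$ be the coordinates of the projection in an orthonormal basis. Each $Zc_i$ is a polynomial of degree at most $Cn$, and $|c_i|\le2\Delta_k$ on $\Theta_k$.

Cover $[-2\Delta_k,2\Delta_k]$ by a grid of mesh $\eta\Delta_k/(2d^{3/2})$. Consider the signs of the $s=O(d^{5/2}/\eta)$ polynomials $Z(c_i-a)$, where $a$ is a grid point. Let $\mathcal G_k$ contain one point of $\Theta_k$ for each sign vector that occurs.

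If $\theta$ and $\theta'$ have the same sign vector, then by (11)
$$\|q_\theta-q_{\theta'}\|_{\mu_k,\bar\theta}\le\eta\Delta_k/(2d)+C\delta\Delta_k .$$
So $\operatorname{dist}_k(\theta,\theta')\le\eta\Delta_k/\sqrt d$ by (12).

A system of $s$ polynomials of degree at most $n'$ in $D$ variables has at most $(C_Dsn')^D$ sign vectors [19]. If $m\ge1$, then $n\le Cd$, and (b) follows. If $m=0$, then $s$ is bounded and $|\mathcal G_k|\le3^s$. ∎

### D. Proof of Theorem 1

*The strategy is well defined.* Condition (4) holds for $k=0$ by (7). Cutting an experiment of stage $k+1$ into four parts and using (8) gives $\operatorname{dist}_{k+1}\le\operatorname{dist}_k/\sqrt{\kappa_0}$. So step 2c preserves (4). Also $\hat\theta_k\in\Theta_{k+1}$.

Stage $k$ lasts at least $\Delta_k^{-2}$ steps. Hence every stage that begins has $\Delta_k\ge1/(2\sqrt T)$, and there are $O(\ln T)$ such stages.

*The true parameter $\theta^*$ is retained.* In step 1, each trial succeeds with conditional probability within $T^{-3}$ of $Q_{\theta^*}(w)$. By the Azuma–Hoeffding inequality, $\theta^*\in\Theta_0$ with probability at least $1-1/T$.

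Consider a stage that ends before $T$, and condition on a past with $\theta^*\in\Theta_k$. For $\theta\in\mathcal G_k$ put $g=q_\theta-q_{\theta^*}$ and
$$S(\theta)=\sum_t|g_t|^2,\qquad\bar S(\theta)=J_kH_k\|g\|^2_{\mu_k,\theta^*},$$
with the sum over the counted steps. Let $\Lambda(\theta)$ be the criterion of step 2b at $\theta$ minus its value at $\theta^*$.

The difference $\Lambda(\theta)-S(\theta)$ is a sum of terms with conditional range at most $4|g_t|$ and conditional mean at most $2T^{-3}$ in absolute value. Apply Hoeffding's lemma with exponents $\pm1/4$. With probability at least $1-2e^{-\beta_k}$,
$$|\Lambda(\theta)-S(\theta)|\le S(\theta)/2+5\beta_k.\tag{13}$$

Let $X$ be the contribution of one block to $S(\theta)$. Because of the $r$ random controls, its conditional mean is within a factor $\kappa_0^{\pm1}$ of $H_k\|g\|^2_{\mu_k,\theta^*}$. By (9), conditionally on the earlier blocks,
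$$\mathbb Ee^X\le e^{2\mathbb EX},\qquad\mathbb Ee^{-X}\le e^{-\mathbb EX/2}.$$
So with probability at least $1-2e^{-\beta_k}$,
$$\tfrac12\kappa_0\bar S(\theta)-\beta_k\le S(\theta)\le2\kappa_0^{-1}\bar S(\theta)+\beta_k.\tag{14}$$

Suppose that (13) and (14) hold on all of $\mathcal G_k$, and let $\theta^+$ be a net point nearest to $\theta^*$. From $\Lambda(\hat\theta_k)\le\Lambda(\theta^+)$ we get
$$\bar S(\hat\theta_k)\le C\big(\bar S(\theta^+)+\beta_k\big)\le CJ_kH_k\,\eta^2\Delta_k^2/d,$$
with $C$ independent of $\eta$. By Proposition 3(a), $\operatorname{dist}_k(\hat\theta_k,\theta^*)\le C\eta\Delta_k$. Fix $\eta$ so that $C\eta\le\sqrt{\kappa_0}/4$. Then
$$\mathbb P\{\theta^*\in\Theta_k\setminus\Theta_{k+1}\}\le4|\mathcal G_k|e^{-\beta_k}\le\min\{1,(\Delta_*/\Delta_k)^2\}.\tag{15}$$

*Losses.* By (2) and Proposition 1(a), a step that uses $u_\theta$ under the parameter $\tau$ satisfies
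$$\mathbb E\big[\xi_t+h_\theta(v_{t+1})-h_\theta(v_t)\mid\text{past}\big]\le A_{\min}(\theta)+C|(q_\theta-q_\tau)_t|+C/T.\tag{16}$$
Let $\theta,\tau\in\Theta_j$, and use $u_\theta$ forever under $\tau$. The average loss is at least $A_{\min}(\tau)$. By (4), (8), (16) and the Cauchy–Schwarz inequality, it is at most $A_{\min}(\theta)+C\Delta_j$. So $A_{\min}$ varies by at most $C\Delta_j$ on $\Theta_j$.

Now let $\theta^*\in\Theta_j$ and $k\ge j$. A block of stage $k$ uses a rule from $\Theta_j$, and $H_k$ is a multiple of $H_j$. By the same inequalities, the expected excess of the block over $A_{\min}(\theta^*)$ is at most $C(n+H_k\Delta_j)$. This also holds for any initial part of the block.

We take $j=k$ while $\theta^*$ is retained. After $\theta^*$ is discarded, we take the last $j$ with $\theta^*\in\Theta_j$. By (15), the expected total excess up to any time $t\le T$ is at most a constant times
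$$nT^{1/3}+n\sum_kJ_k+\sum_k\Delta_k\min\Big\{T,\frac{d\beta_k}{\Delta_k^2}\Big\}+T\sum_k\Delta_k\min\Big\{1,\frac{\Delta_*^2}{\Delta_k^2}\Big\}.$$
The first two terms are $O(\sqrt T)$, since $J_k\le Cd\beta_k/\delta$ and $\delta\ge T^{-1/4}$. The terms of the last two sums decrease geometrically on both sides of $\Delta_k\approx\Delta_*$. So these two terms are $O(T\Delta_*)$, and the whole expression is $O\big(\sqrt{Td\ln(2d)}\big)$.

The bound is uniform in the initial state. Summing over runs of lengths $1,2,4,\dots$ and using $d=O((\ln T)^m)$ proves the theorem. ∎

### E. Proof of Theorem 2

Notation in this subsection is local. We represent signed matrices by stochastic ones, an idea of Turakainen [20]. We hide information in a parity of the outputs, as in [21]. The controls will let the filter compute products of Chebyshev sums, which are large at the right parameter and small on average.

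*States and losses.* Let $\rho=1/16$ and
$$\theta=(\varepsilon,\varphi)\in[0,\tfrac12]\times[-\tfrac12,\tfrac12]^m .$$
There are $4m+3$ *cells*: the *registers* $p_j,p_j',q_j,h_j$ for $1\le j\le m$, and three cells $o_0,o_1,o_2$. A state is a triple $(i,s,b)$, where $i$ is a cell and $s,b\in\{\pm1\}$.

Write the loss as $(1+y)/2$ with $y\in\{\pm1\}$. For every control, the mean of $y$ in the state $(i,s,b)$ is as follows.

| cell $i$ | $p'_j$ | other registers | $o_0$ | $o_1$ | $o_2$ |
|---|---|---|---|---|---|
| mean of $y$ | $\varphi_jb/2$ | $b/2$ | $0$ | $s/2$ | $\varepsilon s$ |

*Controls.* The controls are reset, step$^\pm$, next, wait, and read$^\pm_k$ for $k\ge0$. The seven-control version keeps only $k=0$.

Each control except reset is associated with a linear map on vectors indexed by the registers. In each map, $p_j'$ receives the same new value as $p_j$.

- step$^\pm$: $(p_j,q_j,h_j)\leftarrow(2\varphi_jp_j'-q_j,\ p_j,\ h_j\pm p_j)$ for all $j$.
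- next: $p_{j+1}\leftarrow h_j$ for $j<m$, while $p_1$ and all $q_j,h_j$ become $0$.
- wait and read$_k^\pm$: $p_j,q_j,h_j$ are unchanged.

Let $G_u(i,i')$ be the coefficient of the old value of $i$ in the new value of $i'$, with every $\varphi_j$ replaced by $1$. Define a matrix $M_u$ on cells as follows.

- Between registers, $M_u=2\rho G_u$.
- $M_u(o_0,o_0)=\rho^3$.
- For read$^\pm_k$ only, $M_u(o_0,o_1)=\rho^{3k+3}$ and $M_u(h_m,o_2)=\pm\rho^{k+1}$.

All other entries are zero. The absolute row sums of $M_u$ are at most $1/2$.

*Transitions.* From $(i,s,b)$ the chain moves to the cell $i'$ with probability $|M_u(i,i')|$. The new sign is $sb\operatorname{sgn}M_u(i,i')$ if both cells are registers, and $s\operatorname{sgn}M_u(i,i')$ otherwise. Under reset, the chain moves to each of $p_1,p_1',o_0$ with probability $1/6$ and sign $+1$.

The new bit $b$ is always uniform and independent. With the remaining probability, which is at least $1/2$, the whole new state is uniform. The transitions do not depend on $\theta$, and A1–A4 hold with $U_0=\{\text{reset}\}$. For the lower bound we may take the initial state uniform.

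*The filter.* Put $x_t(i)=\mathbb E[s_t\mathbf 1_{\{i_t=i\}}\mid\text{past}]$. Since $b_t$ is fresh, the conditional mean of $y_t$ is
$$\bar y_t=x_t(o_1)/2+\varepsilon x_t(o_2).$$
For a control $u$ other than reset, Bayes' formula gives
$$x_{t+1}(i')=\frac1{1+y_t\bar y_t}\sum_ix_t(i)\,\lambda_{ii'}\,M_u(i,i').$$
Between registers, $\lambda_{ii'}$ equals $y_t\varphi_j/2$ if $i=p'_j$ and $y_t/2$ otherwise. For all other pairs $\lambda_{ii'}=1$. So the register part of $x_t$ evolves by the maps above, multiplied by $\rho y_t/(1+y_t\bar y_t)$.

Before the first reset, $x_t=0$. The resets divide the later time into *cycles*. Call $t$ a *readout* of age $L$ if $L$ controls have been applied since the last reset and the last of them was read$_k^\pm$. Put $\ell=L+k$. At all other times $\bar y_t=0$. At a readout,
$$\bar y_t=\frac{\omega_t}6\Big(\frac{\rho^{3\ell}}2+\chi_t\,\varepsilon\rho^\ell f_t(\varphi)\Big).\tag{17}$$
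The factors are as follows.

- $\omega_t$ is the product of $(1+y\bar y)^{-1}$ over the earlier steps of the cycle.
- $\chi_t$ is the sign of the read control times the outputs of the $L-1$ preceding steps. The controller can therefore choose it.
- $f_t$ is either $0$ or has the form
$$f_t(\varphi)=\prod_{j=1}^m\ \sum_{i<n_j}\pm U_i(\varphi_j),\qquad\sum_jn_j\le L.$$
Here $U_i$ are the Chebyshev polynomials of the second kind, and the signs and the $n_j$ are set by the controls.

On $[-\frac12,\frac12]$ we have $|U_i|\le2$. We also have $|U_i|+|U_{i-1}|\ge1$, because $U_i^2-2\varphi U_iU_{i-1}+U_{i-1}^2=1$.

The $U_i$ are orthonormal for the semicircle law, which gives mass more than $1/2$ to this interval. Let the $\varphi_j$ be independent with that law conditioned on the interval. Then
$$|f_t|\le\min\{2^L,(2\ell)^m\},\qquad\mathbb E_\varphi f_t^2\le(2\ell)^m.\tag{18}$$
In particular $|\bar y_t|\le\omega_t8^{-L}/6$. By induction along a cycle, $\sum|\bar y_t|\le1/21$ and $\omega_t\in[\frac12,2]$.

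*The defect.* By (17), all parameters with $\varepsilon=0$ are equivalent, so the defect is at least $m$. A class of dimension $m+1$ would have an interior point, and then all the rational functions $Q_\theta(w)$ would be constant. This contradicts (17) with all $n_j=1$. So the defect is $m$ in both versions.

*The optimal loss.* For a large integer $n$ put
$$\Delta=\rho^{3n},\qquad F=\lfloor n/(8m)\rfloor^m,\qquad\varepsilon=\rho^{2n}/F.$$
Let $\nu=1$ in the countable version and $\nu=1/n$ in the finite one.

A controller that knows $\varphi$ can repeat the following cycle of $n+1$ steps.

1) Reset. Then, within $n/2$ steps, build $f$ with $n_j=2\lfloor n/(8m)\rfloor$ and with the signs of $U_i(\varphi_j)$. This gives $f\ge F$.

2) In the countable version, apply read$_{n-L}$ with $\chi=-1$ at every remaining age $L\le n$. In the finite version, wait, and apply read$_0$ with $\chi=-1$ at age $n$.

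There are at least $\nu n/2$ readouts per cycle, and each has $\bar y_t\le-\Delta/24$. Hence
$$A_{\min}(\varepsilon,\varphi)\le\tfrac12-\nu\Delta/200.\tag{19}$$

Under the null parameter $\theta=0$, we have $\bar y_t\ge0$ and $A_{\min}=\frac12$. Fix any strategy. Its expected total excess $R_0$ under the null parameter satisfies
$$R_0\ge\tfrac1{48}\,\mathbb E_0\sum_{\text{readouts}}\rho^{3\ell}.\tag{20}$$

*The size of a readout.* Put $\zeta_t=\varepsilon\rho^\ell|f_t|$. By (18),
$$\zeta_t\le C\rho^{2n+\ell}(\ell/n)^m,\qquad\mathbb E_\varphi\zeta_t^2\le Cn^{-m}\rho^{4n+2\ell}(\ell/n)^m.$$
For $n\ge m$ we have $(\ell/n)^m\le\rho^{-(\ell-n)^+/2}$. Call a readout *short* if $\ell<n-n_0$, where $n_0$ is a large constant, and *long* otherwise. Then
$$\begin{aligned}&\text{short:}&&\zeta_t\le\rho^{3\ell}/2,&&\mathbb E_\varphi\zeta_t^2\le Cn^{-m}\Delta\,\rho^{3\ell};\\ &\text{long:}&&\zeta_t\le C\Delta\,\rho^{(\ell-n)/2},&&\mathbb E_\varphi\zeta_t^2\le Cn^{-m}\Delta^2\rho^{\ell-n}.\end{aligned}\tag{21}$$

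Every history of length $T$ satisfies
$$\sum_{\text{long}}\rho^{(\ell-n)/2}\le C\nu T.\tag{22}$$
This is immediate for $\nu=1$. In the finite version $\ell=L$, so at most $T/(n-n_0)$ cycles contain long readouts, and each contributes a bounded geometric sum.

*Information.* Along a fixed history, let $d_t$ be the absolute difference between the values of $\bar y_t$ under $(\varepsilon,\varphi)$ and under the null parameter. The two values of $\omega_t$ differ by at most four times the sum of the earlier $d_s$ in the cycle. So (17) gives
$$d_t\le\tfrac13\zeta_t+\tfrac13\rho^{3L}\sqrt L\,\|d\|_2,$$
where the norm is taken over the cycle. Hence $\|d\|_2\le\|\zeta\|_2$ on each cycle.

One step contributes at most $2d_t^2$ to the Kullback–Leibler divergence. By (20)–(22),
$$\mathbb E_\varphi\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{\varepsilon,\varphi})\le Cn^{-m}\Delta\,(R_0+\nu T\Delta).\tag{23}$$

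*Conclusion.* For a small constant $\alpha>0$, let $n$ be the least positive integer with $\nu T\Delta^2\le\alpha n^m$. Then $n\asymp\ln T$ and $\nu\Delta\ge c\sqrt{\alpha\nu n^m/T}$. So it suffices to find a parameter with expected total excess at least $c\nu T\Delta$.

If $R_0\ge\nu T\Delta$, the null parameter is one. Otherwise, by (23) and Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_{\varepsilon,\varphi}$ is at most $C\sqrt\alpha$.

Put $\Gamma=\sum_{\text{long}}\zeta_t$. By (17) and (21), $\sum_t\bar y_t\ge-\Gamma$. By (21) and (22),
$$\Gamma\le C\nu T\Delta,\qquad\mathbb E_\varphi\mathbb E_0\Gamma\le Cn^{-m/2}\nu T\Delta .$$
Therefore, for small $\alpha$ and large $T$,
$$\mathbb E_\varphi\mathbb E_{\varepsilon,\varphi}\Gamma\le C\big(n^{-m/2}+\sqrt\alpha\big)\nu T\Delta\le\nu T\Delta/200.$$
The expected total loss is $T/2+\frac12\mathbb E\sum_t\bar y_t$. By (19), the expected total excess, averaged over $\varphi$, is at least $\nu T\Delta/400$. Thus $\mathcal R_T\ge c\sqrt{\nu n^m/T}$, which gives both bounds. ∎

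### F. Proof of Corollary 1

Assumptions A1–A4 hold with $D=KN$. Constant mean matrices with different values are not equivalent, so no class has an interior point. Hence $m\le KN-1$, and Theorem 1 gives the upper bound.

For $K=16m+12$, take the transitions of the seven-control family of Theorem 2. Enlarging the parameter set to all mean matrices cannot decrease $\mathcal R_T$. Finally, $(m-1)/2=(K-28)/32$. ∎
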